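# A Short Proof of Sure Screening for Semi-competing Risks Data, with a Corrected Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Chen, Xu and Liu (2020) screen ultra-high dimensional semi-competing risks data by distance correlation and state an exponential sure screening bound. As printed, their theorem is false: the population utility is defined at the latent event times, whereas the statistic and the published argument use the observed times. An elementary proof is given for the theorem with the utility defined at the observed times, for the same statistic and with the same rate. The censoring time is assumed to be independent and continuously distributed, and the constants depend on a lower bound for the distance variances in the denominator of the utility. The main step is that, given the event times, redistributing the mass of censored subjects generates a finite martingale. No uniform inequality for empirical or Kaplan–Meier processes is used, and no lower bound on the probability of remaining at risk is required.

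*Keywords:* Distance correlation; Feature screening; Martingale; Redistribution to the right; Semi-competing risks data.

## 1. Introduction

In semi-competing risks data (Fine et al., 2001), a terminal event such as death can prevent a non-terminal event such as metastasis from being observed, and both may be censored. When covariates far outnumber subjects, it is usual to rank them by a marginal utility and discard those with small values (Fan and Lv, 2008). Distance correlation (Székely et al., 2007) was used for this purpose by Li et al. (2012) for complete data and by Chen et al. (2018) for right censored data. For semi-competing risks, Peng (2019) used Pearson correlation, and Lu et al. (2020) combined distance correlation with the bivariate survival estimator of Lin and Ying (1993).

The main result of Lu et al. (2020), their Theorem 1, bounds the probability of an error of order $n^{-\kappa}$ in any of the $p$ utilities by $d_1p\exp\{-d_2n^{1-2\kappa}\}$. Their proof is the only one we know. It uses the uniform inequalities of Dvoretzky et al. (1956), Kiefer (1961) and Bitouzé et al. (1999), the concentration theorem of Li et al. (2012), and two lemmas of Liu et al. (2014). Other finite-sample bounds for censored data also involve substantial tools. Goldberg (2019) relies on Bitouzé et al. (1999), and Cui and Papanicolaou (2026) use counting process integrals. Both assume a positive probability of being at risk at the time horizon.

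The statement of the theorem needs a correction. Its utility is defined through the latent event times, but its estimator converges to the corresponding quantity for the observed times. Section 3 shows that both printed conclusions can fail, and that no other estimator could repair the first. The printed statement therefore cannot be proved in general. We prove the statement that the published argument actually addresses, and recover the printed one whenever the two utilities are close enough.

Our proof needs only the inequalities of Azuma and McDiarmid and the Cauchy–Schwarz inequality for distance covariance. It assumes independent, continuously distributed censoring. Its constants depend on a lower bound for the distance variances, by which the published proof also divides. Two observations make it short. First, given the event times, each censoring removes a uniformly chosen member of the risk set, so the Lin–Ying estimator is a value of a finite martingale started at an ordinary sample proportion. Second, estimates are needed only at the data points. A union bound then costs a power of $n$, which is absorbed because $\kappa<1/2$.

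The ingredients have a history. Redistribution of censored mass is due to Efron (1967), and continuous-time martingale methods for the Kaplan–Meier estimator are developed in Gill (1980). Closest in spirit to our Lemma 1 are the combinatorial argument of Mauro (1985), which bounds expectations of Kaplan–Meier integrals, and the martingale of Serfling (1974) for sampling without replacement. Applying bounded differences to kernel statistics, as in Lemma 3, is standard; see Gretton et al. (2012), and Ni and Huo (2024) for concentration of distance covariance.

Section 2 defines the procedure and states the results. Section 3 contains the counterexample, and Section 4 a short discussion. The proofs are in the Appendix.

## 2. Methodology

### 2.1. The Screening Utility and Its Estimator

Let $T_1$ and $T_2$ be the non-terminal and terminal event times, and let $\mathbf x=(X_1,\dots,X_p)^T$ be the covariates. The censoring time $C$ is independent of $(T_1,T_2,\mathbf x)$. Put
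$$Y=T_1\wedge T_2\wedge C,\quad \delta_1=I(T_1\le T_2\wedge C),\quad Z=T_2\wedge C,\quad \delta_2=I(T_2\le C).$$
The data are $n$ independent copies of $(Y,\delta_1,Z,\delta_2,\mathbf x)$. Subject $i$ is called *censored* if $\delta_{2i}=0$.

For bounded real random variables $A$ and $B$, the squared distance covariance is
$$\nu(A,B)=E\big[\,|A_1-A_2|\,\big(|B_1-B_2|+|B_3-B_4|-2|B_1-B_3|\big)\big],$$
where $(A_1,B_1),\dots,(A_4,B_4)$ are independent copies of $(A,B)$. For $a,b\in\mathbb R^n$, its value at the empirical distribution of the pairs $(a_i,b_i)$ is
$$\nu_n(a,b)=\frac1{n^4}\sum_{i,j,l,m}|a_i-a_j|\,\big(|b_i-b_j|+|b_l-b_m|-2|b_i-b_l|\big).\tag{1}$$
This is $\hat S_1+\hat S_2-2\hat S_3$ in the notation of Lu et al. (2020). By Székely et al. (2007), $\nu$ is symmetric, vanishes exactly for independent variables, and satisfies
$$0\le\nu(A,B)\le\sqrt{\nu(A,A)\,\nu(B,B)}.\tag{2}$$
In particular, $\nu_n$ is symmetric and satisfies (2).

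Let $S_k(x)=\Pr(X_k>x)$ and $S(s,t)=\Pr(T_1\ge s,T_2\ge t)$. The weak inequalities in $S$ match estimator (4) below, and matter only if the event times have atoms. Define
$$U_k=S_k(X_k),\qquad V=S(Y,Z),\qquad \omega_k=\frac{\nu(U_k,V)}{\sqrt{\nu(U_k,U_k)\,\nu(V,V)}}.\tag{3}$$
The utility printed in Lu et al. (2020) has $S(T_1,T_2)$ in place of $V$. We denote it by $\omega_k^*$.

The estimator is that of Lu et al. (2020). With $R_i=\#\{j:Z_j\ge Z_i\}$, set
$$\hat G(t)=\prod_{j:\ \delta_{2j}=0,\ Z_j\le t}\Big(1-\frac1{R_j}\Big),\qquad 
\hat V_i=\frac{\#\{j:Y_j\ge Y_i,\ Z_j\ge Z_i\}}{n\,\hat G(Z_i)},\tag{4}$$
and $\hat U_{ki}=n^{-1}\#\{j:X_{kj}>X_{ki}\}$. If the last subject is censored, then $\hat G$ vanishes at that subject's time and we use its left limit there. Writing $\hat{\mathbf U}_k=(\hat U_{ki})_{i\le n}$ and $\hat{\mathbf V}=(\hat V_i)_{i\le n}$, the estimated utilities and the selected set are
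$$\hat\omega_k=\frac{\nu_n(\hat{\mathbf U}_k,\hat{\mathbf V})}{\sqrt{\nu_n(\hat{\mathbf U}_k,\hat{\mathbf U}_k)\,\nu_n(\hat{\mathbf V},\hat{\mathbf V})}},\qquad 
\hat{\mathcal A}=\{k:\hat\omega_k\ge c_1n^{-\kappa}\},$$
with $0/0=0$. Here $c_1>0$ and $\kappa\in[0,1/2)$ are constants. The active set $\mathcal A$ consists of those $k$ for which the conditional law of $(T_1,T_2)$ given $\mathbf x$ depends on $X_k$, and $q=|\mathcal A|$.

### 2.2. Theoretical Properties

The utilities (3) are defined exactly when their denominators are positive. Throughout, $\lambda$ is a number such that
$$0<\lambda\le\min\{\nu(V,V),\ \nu(U_1,U_1),\dots,\nu(U_p,U_p)\}.$$
We use two assumptions.

**(C1)** The distribution of $C$ is continuous.

**(C2)** $\min_{k\in\mathcal A}\omega_k\ge2c_1n^{-\kappa}$.

Assumption (A1) of Lu et al. (2020) requires the survival function of $C$ to have a bounded derivative, which implies (C1). It also imposes a support condition and requires $\Pr(t\le T_2\le C)\ge\eta>0$ up to the end of follow-up $\tau$; we need neither. Assumption (C2) is their (A2) for the utility (3).

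**Theorem 1.** *(Sure Screening Property) Under (C1), for all $n$, $k$ and $t>0$,*
$$\Pr(|\hat\omega_k-\omega_k|\ge t)\le12n^3\exp\{-n\lambda^2t^2/320000\}.\tag{5}$$
*Consequently, there are positive constants $d_1$ and $d_2$, depending only on $c_1$, $\kappa$ and $\lambda$, such that*
$$\Pr\Big(\max_{1\le k\le p}|\hat\omega_k-\omega_k|\ge c_1n^{-\kappa}\Big)\le d_1p\exp\{-d_2n^{1-2\kappa}\}.\tag{6}$$
*If (C2) also holds, then*
$$\Pr(\mathcal A\subseteq\hat{\mathcal A})\ge1-d_1q\exp\{-d_2n^{1-2\kappa}\}.\tag{7}$$

When $p$ grows with $n$, the constants stay fixed as long as $\lambda$ does. For every continuous covariate, $U_k$ is uniform and $\nu(U_k,U_k)=2/45$. Thus, for continuous covariates and a fixed law of $(T_1,T_2,C)$ with $V$ nonconstant, one value of $\lambda$ serves for all $p$.

The theorem also covers follow-up that is stopped at a fixed time $\tau$, with continuous censoring before $\tau$. One applies it to $(T_1\wedge\tau,T_2\wedge\tau)$. This leaves $S$ unchanged on $[0,\tau]^2$, and subjects who reach $\tau$ contribute no factor to $\hat G$.

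**Corollary 1.** *(The Printed Utility) Assume (C1), and suppose that $\max_k|\omega_k^*-\omega_k|\le\theta c_1n^{-\kappa}$ for a constant $\theta\in[0,1)$. Then (6) holds with $\omega_k^*$ in place of $\omega_k$, and (7) holds if the $\omega_k^*$ satisfy (C2). The constants now depend also on $\theta$.*

Some such closeness is necessary. For a fixed model and $\kappa>0$, the printed version of (6) gives $\hat\omega_k\to\omega_k^*$ in probability, while (5) gives $\hat\omega_k\to\omega_k$. In that setting the printed bound is true if and only if $\omega_k^*=\omega_k$ for all $k$, and then it is exactly (6).

## 3. A Counterexample to the Printed Statement

**Example 1.** Let $X_1,X_2,T_2,C$ be independent standard exponential variables, and let $T_1=T_2+X_1$. Then $\mathcal A=\{1\}$. Assumption (A1) of Lu et al. (2020) holds for any finite $\tau$, with $\eta=e^{-2\tau}/2$.

For $s\ge t$ we have $S(s,t)=e^{-s}(1+s-t)$, so
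$$S(T_1,T_2)=e^{-T_2}\,e^{-X_1}(1+X_1).$$
Its conditional mean given $X_1$ is strictly decreasing, and hence $\omega_1^*>0$. Their Assumption (A2) therefore holds with $\kappa=0$ and $c_1=\omega_1^*/2$.

However, $T_1>T_2$, so $Y=Z$ and $V=e^{-Z}$ is independent of $X_1$. Thus $\omega_1=0$, and (5) gives $\hat\omega_1\to0$ in probability. It follows that
$$\Pr(|\hat\omega_1-\omega_1^*|\ge c_1)\to1,\qquad \Pr(\mathcal A\subseteq\hat{\mathcal A})\to0,$$
contradicting both printed conclusions. The same reasoning applies if $T_2$ and $C$ are first truncated at $\tau$, since $S(T_2+x,T_2)$ is still strictly decreasing in $x$.

No other estimator satisfies the first printed conclusion in general. The model $T_1=T_2+X_2$ gives the same distribution of the observed data, but changes $(\omega_1^*,\omega_2^*)$ from $(2c_1,0)$ to $(0,2c_1)$.

In the published proof, the discrepancy enters at (A.7). The oracle statistic there is computed from the values $S(Y_i,Z_i)$, so it concentrates at $\omega_k$ rather than at $\omega_k^*$.

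## 4. Summary and Discussion

For the utility defined at the observed times, and under independent continuous censoring, sure screening follows from one finite martingale and one Lipschitz bound. The error in $\hat V_i$ is of order $R_i^{-1/2}$, and the average of these terms is of order $n^{-1/2}$ even though the risk set shrinks to one subject. This is why no lower bound on the at-risk probability is needed. In particular, uniform censoring on $(0,6)$, used in the simulations of Lu et al. (2020), is allowed although their lower bound fails at $\tau=6$.

The constants have not been optimized, and we claim no uniformity over sequences of models in which $\lambda\to0$. As Example 1 shows, (C2) requires each active covariate to affect the times that can actually be observed.

## Appendix: Lemmas and Proofs of the Results

We use two standard inequalities.

* (Azuma, 1967) If the increments of a martingale $M_0,\dots,M_m$ are bounded in absolute value by constants $b_1,\dots,b_m$, then $\Pr(|M_m-M_0|>x)\le2\exp\{-x^2/(2\sum_l b_l^2)\}$.
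* (McDiarmid, 1989) If a function $f$ of at most $n$ independent variables changes by at most $b$ when one variable is changed, then $\Pr(|f-Ef|>x)\le2\exp\{-2x^2/(nb^2)\}$.

For $a\in\mathbb R^n$, write $\|a\|=n^{-1}\sum_i|a_i|$. Let $U_{ki}=S_k(X_{ki})$ and $V_i=S(Y_i,Z_i)$, and let $\mathbf U_k$ and $\mathbf V$ be the corresponding vectors.

By (C1), almost surely the $C_j$ differ from one another and from all the $T_{2l}$. Let the subjects leave one at a time in increasing order of $Z_j$. Ties involve only uncensored subjects and are broken by index. Let $\mathcal R_r$ be the set of the last $r$ subjects to leave.

Define probability measures $\mu_n,\dots,\mu_1$ on $\{1,\dots,n\}$ by Efron's rule. The measure $\mu_n$ is uniform. To obtain $\mu_{r-1}$ from $\mu_r$, consider the subject who leaves $\mathcal R_r$. If this subject is uncensored, nothing changes. Otherwise, its mass is shared equally among the other $r-1$ members of $\mathcal R_r$. Under $\mu_r$, all members of $\mathcal R_r$ have the same mass $w_r$, so $w_r\le1/r$.

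**Lemma 1.** *Assume (C1), and condition on all the event times $(T_{1j},T_{2j})$, $j\le n$. For every fixed $B\subseteq\{1,\dots,n\}$, $1\le r\le n$ and $x>0$,*
$$\Pr\big(\big|\mu_r(B)-|B|/n\big|>x\big)\le2e^{-rx^2/2}.$$

*Proof:* The $C_j$ remain independent and identically distributed. Fix the identities and censoring indicators of the first $n-l$ subjects to leave, where $l\ge2$; these determine $\mathcal R_l$ and $\mu_l$. Let $i,j\in\mathcal R_l$. If $i$ leaves next and is censored, then $C_i$ exceeds all earlier departure times and is smaller than every other censoring time and every terminal time in $\mathcal R_l$. Exchanging $C_i$ and $C_j$ therefore preserves the earlier departures and makes $j$ leave next, censored. The exchange also preserves probability. So, given that the next subject to leave is censored, it is uniformly distributed on $\mathcal R_l$.

In that case each member of $\mathcal R_l$ has expected new mass
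$$\Big(1-\frac1l\Big)\frac{l}{l-1}\,w_l=w_l,$$
and the other masses do not change. If the next subject is uncensored, no mass changes at all. Hence $\mu_n(B),\mu_{n-1}(B),\dots$ is a martingale started at $|B|/n$. The step from $l$ to $l-1$ moves a mass of at most $1/l$. Since $\sum_{l>r}l^{-2}\le1/r$, Azuma's inequality gives the claim. $\square$

**Lemma 2.** *Assume (C1). Then $\hat{\mathbf V}\in[0,2]^n$ almost surely. If $\varepsilon\ge n^{-1/2}$, then for each $k$, with probability at least $1-6n^3e^{-n\varepsilon^2/2}$,*
$$\|\hat{\mathbf U}_k-\mathbf U_k\|\le2\varepsilon\qquad\text{and}\qquad\|\hat{\mathbf V}-\mathbf V\|\le10\varepsilon.$$

*Proof:* Let $B_i=\{j:T_{1j}\ge Y_i,\ T_{2j}\ge Z_i\}$. We compare $\hat V_i$ in turn with $\mu_{R_i}(B_i)$, $|B_i|/n$ and $V_i$.

We have $\mathcal R_{R_i}=\{j:Z_j\ge Z_i\}$. A subject outside this set is either censored, and has no mass under $\mu_{R_i}$, or has $T_{2j}<Z_i$, and is not in $B_i$. Inside this set, $j\in B_i$ exactly when $Y_j\ge Y_i$, because $Y_j=T_{1j}\wedge Z_j$ and $Y_i\le Z_i$. Each earlier censoring, of a subject $j$, has divided the common mass by $1-1/R_j$. Therefore
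$$\mu_{R_i}(B_i)=\frac{\#\{j:Y_j\ge Y_i,\ Z_j\ge Z_i\}}{n\,\hat G(Z_i-)}.$$
By (4), $\hat V_i$ equals this number, multiplied by $R_i/(R_i-1)$ if $i$ is censored and $R_i\ge2$. So $\hat V_i\in[0,2]$ and
$$|\hat V_i-\mu_{R_i}(B_i)|\le2/R_i.\tag{A.1}$$

Each $B_i$ contains $i$. Taking the smallest $T_1$ and the smallest $T_2$ in $B_i$ shows that it is one of the at most $n^2$ sets $\{j:T_{1j}\ge T_{1l},\ T_{2j}\ge T_{2m}\}$, $l,m\le n$. These sets are determined by the event times. Apply Lemma 1 to each of them and to each $r$, with $x=\varepsilon\sqrt{n/r}$. Except with probability $2n^3e^{-n\varepsilon^2/2}$,
$$\big|\mu_{R_i}(B_i)-|B_i|/n\big|\le\varepsilon\sqrt{n/R_i}\quad\text{for all }i.\tag{A.2}$$

Given subject $i$, the proportions $|B_i|/n$ and $\hat U_{ki}$ have means within $1/n\le\varepsilon$ of $V_i$ and $U_{ki}$, respectively. Changing one other subject changes either proportion by at most $1/n$. By McDiarmid's inequality, except with probability $4ne^{-2n\varepsilon^2}$,
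$$\big||B_i|/n-V_i\big|\le2\varepsilon\quad\text{and}\quad|\hat U_{ki}-U_{ki}|\le2\varepsilon\quad\text{for all }i.\tag{A.3}$$

Since $\varepsilon\sqrt n\ge1$ and $1\le R_i\le n$, the bounds (A.1)–(A.3) give $|\hat V_i-V_i|\le5\varepsilon\sqrt{n/R_i}$. The $r$-th last subject to leave has $R_i\ge r$, so $\sum_iR_i^{-1/2}\le\sum_{r\le n}r^{-1/2}\le2\sqrt n$. Averaging over $i$ completes the proof. $\square$

**Lemma 3.** *For $a,b,a',b'\in[0,2]^n$,*
$$|\nu_n(a,b)-\nu_n(a',b')|\le8\big(\|a-a'\|+\|b-b'\|\big).\tag{A.4}$$
*If the $(a_i,b_i)$ are independent copies of $(A,B)\in[0,1]^2$ and $\varepsilon\ge n^{-1/2}$, then*
$$\Pr\big(|\nu_n(a,b)-\nu(A,B)|>32\varepsilon\big)\le2e^{-n\varepsilon^2/2}.\tag{A.5}$$

*Proof:* The factor in parentheses in (1) lies in $[-4,4]$. Replacing $a$ by $a'$ changes $|a_i-a_j|$ by at most $|a_i-a_i'|+|a_j-a_j'|$, and hence changes $\nu_n$ by at most $8\|a-a'\|$. Symmetry gives (A.4).

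By (A.4), changing one pair in $[0,1]^2$ changes $\nu_n$ by at most $16/n$. McDiarmid's inequality gives $\Pr(|\nu_n-E\nu_n|>8\varepsilon)\le2e^{-n\varepsilon^2/2}$. The summands in (1) now lie in $[-2,2]$. Those with four distinct indices have mean $\nu(A,B)$, and the others make up a fraction at most $6/n$. Hence $|E\nu_n-\nu(A,B)|\le24/n\le24\varepsilon$. $\square$

**Proof of Theorem 1:** Put $\varepsilon=\lambda t/400$. By (2), both $\hat\omega_k$ and $\omega_k$ lie in $[0,1]$, so we may assume $t\le1$. We may also assume $\varepsilon\ge n^{-1/2}$, since otherwise the right side of (5) exceeds one.

Write $\alpha=\nu(U_k,V)$, $\beta=\nu(U_k,U_k)$ and $\gamma=\nu(V,V)$, and let $\hat\alpha,\hat\beta,\hat\gamma$ be the corresponding terms of $\hat\omega_k$. By Lemma 2 and (A.4), replacing $(\hat{\mathbf U}_k,\hat{\mathbf V})$ by $(\mathbf U_k,\mathbf V)$ changes each of these three terms by at most $160\varepsilon$. After this replacement, (A.5) applies to each. Thus, except with probability $(6n^3+6)e^{-n\varepsilon^2/2}\le12n^3e^{-n\varepsilon^2/2}$,
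$$\max\{|\hat\alpha-\alpha|,\ |\hat\beta-\beta|,\ |\hat\gamma-\gamma|\}\le192\varepsilon=0.48\,\lambda t.$$
On this event, $\hat\beta/\beta$ and $\hat\gamma/\gamma$ lie in $[1-0.48t,\,1+0.48t]$, and so does their geometric mean. Since $\hat\alpha=\hat\omega_k(\hat\beta\hat\gamma)^{1/2}$ and $\hat\omega_k\le1$,
$$|\hat\omega_k-\omega_k|=\left|\frac{\hat\alpha-\alpha}{\sqrt{\beta\gamma}}+\hat\omega_k\Big(1-\sqrt{\frac{\hat\beta\hat\gamma}{\beta\gamma}}\Big)\right|\le0.96\,t<t.$$
This proves (5).

Now take $t=c_1n^{-\kappa}$, and set
$$d_2=\frac{\lambda^2c_1^2}{640000},\qquad d_1=\sup_{n\ge1}12n^3\exp\{-d_2n^{1-2\kappa}\}.$$
The supremum is finite because $\kappa<1/2$, and the right side of (5) is at most $d_1\exp\{-d_2n^{1-2\kappa}\}$. Summing over $k\le p$ gives (6). Under (C2), an index $k\in\mathcal A\setminus\hat{\mathcal A}$ satisfies $\omega_k-\hat\omega_k>c_1n^{-\kappa}$, so summing over $k\in\mathcal A$ gives (7). $\square$

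**Proof of Corollary 1:** If $|\hat\omega_k-\omega_k^*|\ge c_1n^{-\kappa}$, then $|\hat\omega_k-\omega_k|\ge(1-\theta)c_1n^{-\kappa}$. Apply (5) with $t=(1-\theta)c_1n^{-\kappa}$ and sum over $k$ as in the preceding paragraph. $\square$
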